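# Two-Valued Data Are Asymptotically Least Favorable for the Kernel Scan GKCP at High Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized kernel scan statistic GKCP of Song and Chen is standardized under permutations, yet its null distribution depends on the kernel and the data. We ask which kernel matrix produces the most false alarms. Consider trimmed scans and kernel matrices that have no dominant row and are asymptotically positive semidefinite after centering. Let $p(z)$ be the limiting tail probability of the ordinary standardized CUSUM scan. If $z$ exceeds an absolute constant and $p(z)<1/3$, we show that the largest asymptotic probability of GKCP exceeding $(1+z^4)/2$ is exactly $p(z)$. Two-valued data attain it. The result covers single change-points and changed intervals, and follows from a new comparison inequality for arbitrary unit-variance Gaussian processes. The constant is not computed, so we also give explicit conservative thresholds for the single change-point scan. In fixed dimension, with a fixed Gaussian kernel and nondegenerate data, these thresholds detect small shifts of larger order than $n^{-1/2}$, while the existing fast statistics do not react to shifts of smaller order than $n^{-1/4}$.

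**Index Terms**—Kernel methods; Scan statistics; Permutation null distribution; Least favorable distribution; Gaussian comparison.

## I. Introduction

Sequences of networks, images and other complex observations rarely come with a credible parametric model, and kernels offer a way to search them for changes without one. Given independent observations $y_1,\dots,y_n$, the null hypothesis is that they share one distribution. Under the *single change-point* alternative, the distribution changes after an unknown time. Under the *changed-interval* alternative, it differs on an unknown interval.

Song and Chen [1] score each candidate split by the Mahalanobis distance of the two within-group kernel averages from their permutation mean. Their statistic decomposes as
$$\mathrm{GKCP}=Z_D^2+Z_W^2 .$$
Here $Z_D$ is a standardized CUSUM of the row sums of the kernel matrix, and $Z_W$ is the standardized maximum mean discrepancy (MMD). The two are uncorrelated and have unit variance for every kernel. The rest of their joint law depends on the kernel, which raises a natural question: how large can the false alarm probability be, and which data make it largest?

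### A. Existing calibrations and their limitations

In [1], GKCP is calibrated by permutation. Analytic $p$-values are obtained by replacing $Z_W$ with reweighted statistics $Z_{W,r}$, $r\ne1$, and the same device is used in the recent multi-kernel extension [2]. Other distance-based scans have pivotal limits under high-dimensional assumptions [3], or limits with data-dependent weights [4]. See [5] for a review.

Worst cases have been studied for a single Gaussian quadratic form. Székely and Bakirov [6] showed that $\chi_1^2$ has the largest upper tail among nonnegative forms of mean one, at levels up to $0.215$. For forms standardized by their variance, Shen, Panda and Vogelstein [7] proposed $\chi_1^2-1$ as an upper-tail envelope and noted that binary data attain it. Hallman [8] proved a majorization theorem in this normalization, on a tail region whose location is left as a conjecture.

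These results concern one split and one quadratic form. A scan is a maximum over many dependent splits, and GKCP is a quartic that combines two dependent components. Tail asymptotics for chi-square processes [9] do handle maxima, but they fix the weights before the threshold grows. They therefore give no threshold that serves all kernels at once.

### B. Our contribution

We determine the asymptotic worst case at high thresholds, under Conditions 1 and 2 below. It occurs when $Z_W=(Z_D^2-1)/\sqrt2$, so that
$$\mathrm{GKCP}=(1+Z_D^4)/2 .$$
The comparison loses no constant factor. It holds beyond one absolute threshold, for all scans with level below $1/3$. We also give explicit thresholds at conventional levels, and show that they detect location changes to which the reweighted statistics do not react.

Section II introduces the statistics. Section III states the comparison inequality and the resulting thresholds. Section IV treats location alternatives, and Section V concludes. The proofs of the theorems are in the appendices.

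## II. Scan statistics

We work under the permutation null distribution, with the symmetric kernel matrix $(k_{ij})$ fixed. Let $\bar k$ be its off-diagonal average, and set
$$\mu_i=\frac1{n-2}\sum_{j\ne i}(k_{ij}-\bar k),\qquad h_{ij}=(k_{ij}-\bar k-\mu_i-\mu_j)1_{\{i\ne j\}} .$$
The vector $\mu$ and every row of $h$ sum to zero. We assume $\mu\neq0$ and $h\ne0$, as is needed for GKCP to be defined, and put
$$a=\mu/|\mu|,\qquad H=h/\|h\|_F .$$

Suppose a split places a set $I$ of $t$ observations in one group, where $2\le t\le n-2$. Let $\alpha$ and $\beta$ be the off-diagonal kernel averages within $I$ and within its complement. With $\mu_I=\sum_{i\in I}\mu_i$ and $h_I=\sum_{i,j\in I}h_{ij}$,
$$\alpha-\bar k=\frac{2\mu_I}{t}+\frac{h_I}{t(t-1)},\qquad \beta-\bar k=-\frac{2\mu_I}{n-t}+\frac{h_I}{(n-t)(n-t-1)} .\tag{1}$$
This linear map is invertible, and the zero row sums make $\mu_I$ and $h_I$ centered and uncorrelated. Computing their variances gives the decomposition of [1] in the following form.

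**Lemma 1.** *We have*
$$\mathrm{GKCP}=\frac{n(n-1)}{t(n-t)}\Big(\sum_{i\in I}a_i\Big)^2+\frac{n(n-1)(n-2)(n-3)}{2t(t-1)(n-t)(n-t-1)}\Big(\sum_{i,j\in I}H_{ij}\Big)^2 .$$

The scan statistic $\mathrm{GKCP}^*$ is the maximum over initial segments, or over all intervals, whose length lies in $[n_0,n_1]$. We assume $n_0/n\to x_0$ and $n_1/n\to x_1$, where $0<x_0\le x_1<1$.

Let $\mathcal J$ be the corresponding family of intervals $J=(u,v]\subset[0,1]$ with $x_0\le|J|\le x_1$. For a single change-point, $u=0$. With $\mathbb B$ a Brownian bridge, the standardized CUSUM process and its tail are
$$Z(J)=\frac{\mathbb B(v)-\mathbb B(u)}{\sqrt{|J|(1-|J|)}},\qquad p(z)=\mathsf{pr}\Big(\sup_{\mathcal J}|Z|>z\Big).\tag{2}$$

## III. Kernel-free thresholds

### A. A comparison inequality

In this subsection, $Z$ is any centered Gaussian process with unit variance on a countable set $T$, and $p(z)=\mathsf{pr}(\sup_T|Z|>z)$. Let $\mathbf Z(t)\in\mathbb R^m$ consist of $m$ independent copies of $Z$. For a symmetric matrix $\Lambda$ and a unit vector $a$, define
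$$Q_\Lambda(t)=\mathbf Z(t)^{\top}\Lambda\mathbf Z(t)-\operatorname{tr}\Lambda,\qquad Y_{a,\Lambda}(t)=\langle a,\mathbf Z(t)\rangle^2+\tfrac12Q_\Lambda(t)^2 .$$
The process $Y_{a,H}$ is the Gaussian counterpart of GKCP. When $\Lambda=aa^\top$, the process $Y_{a,\Lambda}$ has the law of $(1+Z^4)/2$.

**Theorem 1.** *There is an absolute constant $z_0$ with the following property. Let $z\ge z_0$ and $p(z)\le1/3$. Then for every $m$, every unit vector $a$, and every positive semidefinite $\Lambda$ with $\|\Lambda\|_F=1$,*
$$\mathsf{pr}\Big(\sup_TQ_\Lambda>z^2-1\Big)\le p(z),\tag{3}$$
$$\mathsf{pr}\Big(\sup_TY_{a,\Lambda}>\frac{1+z^4}2\Big)\le p(z)-\frac{e^{-z^2}}{16}\|\Lambda-aa^\top\|_F^2 .\tag{4}$$

The proof is in Appendix A. The difficult matrices are those close to rank one. A remainder of Frobenius norm $\varepsilon$ lowers the top eigenvalue by only about $\varepsilon^2/2$, while adding a random perturbation of order $\varepsilon$ to the process. We show that the effect of this perturbation on the tail of the maximum is of second order, however rough the process is.

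**Remark 1.** Neither restriction on $z$ can simply be dropped.

- Let $T$ be one point and $\Lambda=I_m/\sqrt m$. As $m\to\infty$, $Y$ tends in law to $\chi_2^2$. Thus (4) fails at $z=1$, although $p(1)<1/3$.
- Let $Z(t)=\langle g,t\rangle$, with $g$ standard Gaussian and $T$ dense in the unit sphere of $\mathbb R^N$, and let $\Lambda=I_2/\sqrt2$. The probability of not crossing is at most $\mathsf{pr}(\chi_N^2\le C_z)^2$, with $C_z$ depending only on $z$. For large $N$ this is smaller than $\mathsf{pr}(\chi^2_N\le z^2)=1-p(z)$.

### B. The least favorable kernel matrix

We return to the scan (2). The kernel, the data and their dimension may all change with $n$, subject to two conditions.

**Condition 1.** $\max_i\big(a_i^2+\sum_jH_{ij}^2\big)\to0$.

**Condition 2.** The smallest eigenvalue of $H$ tends to $0$.

**Theorem 2.** *Assume Conditions 1 and 2, and let $z>z_0$ and $p(z)<1/3$. For both the single change-point and the changed-interval scan,*
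$$\limsup_{n\to\infty}\ \mathsf{pr}\Big(\mathrm{GKCP}^*>\frac{1+z^4}2\Big)\le p(z).$$
*The probability converges to $p(z)$ if and only if $\|H-aa^\top\|_F\to0$.*

The proof is in Appendix B. Since $p(z)\ge2\{1-\Phi(z)\}$, the theorem applies to all these scans at every level below an absolute constant.

**Remark 2.** Condition 1 says that no observation dominates. Condition 2 is mild for a positive semidefinite kernel bounded by one. Indeed, for $x$ orthogonal to the constants,
$$x^\top hx=\sum_{i,j}k_{ij}x_ix_j-\sum_i(k_{ii}-\bar k-2\mu_i)x_i^2\ge-C|x|^2 .$$
Condition 2 therefore holds once $\|h\|_F\to\infty$. Both conditions hold if $|\mu|\to\infty$ and $\|h\|_F^2/n\to\infty$.

**Remark 3 (the bound is attained).** Let the data take two values, coded by $s_i=\pm1$, with mean $\bar s\ne0$ and $|\bar s|$ bounded away from one. Any Gaussian kernel gives $k_{ij}=c_0+c_1s_is_j$ with $c_1>0$. With $w_i=s_i-\bar s$,
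$$\mu_i=\frac{c_1n\bar s}{n-2}\,w_i,\qquad h_{ij}=c_1\{w_iw_j+O(1/n)\}\quad(i\ne j).$$
Hence $\|H-aa^\top\|_F\to0$, and both conditions hold. If the two counts differ by one or two, the median interpoint distance is positive for large $n$. The worst case thus occurs even with the default kernel and bandwidth of [1].

### C. Explicit thresholds

The value of $z_0$ that our proof would give is far above the critical values used in practice. The next bound is not exact, but it holds at every level.

**Theorem 3.** *Consider the single change-point scan under Condition 1, and let $L=\log\frac{x_1(1-x_0)}{x_0(1-x_1)}$. For every $b>0$ and integer $k\ge1$,*
$$\limsup_{n\to\infty}\ \mathsf{pr}(\mathrm{GKCP}^*>b)\le(1+2kL)\,\frac{\mathsf E(1+\zeta^4)^k}{(2b)^k},\qquad \zeta\sim N(0,1).$$

The proof is in Appendix C. Table I evaluates the bound at the default trimming of [1].

**Table I.** Asymptotically valid thresholds for $x_0=0.05$ and $x_1=0.95$.

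| Level | $k$ | $\mathsf E(1+\zeta^4)^k$ | Threshold |
|---|---|---|---|
| 0.05 | 3 | 10,720 | 100 |
| 0.01 | 4 | 2,069,248 | 158 |
| 0.001 | 5 | 664,969,216 | 263 |

For comparison, [1] tabulates the 0.05 CUSUM critical value for this trimming as $3.10$ at $n=1000$. Two-valued data therefore need a threshold near $(1+3.10^4)/2\approx47$. The first row is within a factor of about two of the best kernel-free value.

## IV. Performance under location alternatives

The fast tests of [1] use the standardized versions $Z_D(t)$ and $Z_{W,r}(t)$, with $r=0.8$ and $r=1.2$, of
$$D(t)=t(t-1)\alpha-(n-t)(n-t-1)\beta,$$
$$W_r(t)=r\tfrac{n-t}n\,t(t-1)\alpha+\tfrac tn(n-t)(n-t-1)\beta .$$
A fixed threshold for GKCP also avoids permutations, so it is natural to compare the two approaches.

Let $y_i^0$ be i.i.d. from a fixed distribution on a Euclidean space, and let $k$ be a Gaussian kernel of fixed bandwidth. Assume that $\mathsf E\{k(y_1^0,y_2^0)\mid y_1^0\}$ is not almost surely constant. We observe $y_i=y_i^0+\delta_n1_{\{i>\tau\}}$, where $\delta_n\to0$ and $\tau/n$ converges to a point of $(x_0,x_1)$. A superscript $0$ marks statistics computed from the unshifted data.

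**Theorem 4.** *In this setting, the following limits hold in probability under the sampling distribution.*

1. *If $n^{1/2}|\delta_n|\to\infty$, then the single change-point statistic $\mathrm{GKCP}^*$ tends to infinity.*
2. *If $n^{1/4}|\delta_n|\to0$, then for each fixed $r\ne1$,*
$$\max_{n_0\le t\le n_1}\big\{|Z_D(t)-Z_D^0(t)|+|Z_{W,r}(t)-Z_{W,r}^0(t)|\big\}\to0 .$$

The proof is in Appendix D. For shifts between the two rates, every threshold in Table I has power tending to one, while the fast statistics behave as if there were no change.

## V. Discussion and conclusion

At high thresholds and under Conditions 1 and 2, the smallest asymptotically valid kernel-free critical value for GKCP is $(1+z^4)/2$, where $z$ is the CUSUM critical value of the same scan.

We have not proved that this exact value is valid at level 0.05 with the default trimming. There, the proved threshold is 100. Finding the smallest admissible $z_0$ remains open. Any kernel-free threshold is also conservative when $H$ has no large eigenvalue, so permutation remains useful when the statistic falls below it.

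## Appendix A. Proof of Theorem 1

By monotone convergence we may take $T$ finite. After removing variables that coincide up to sign, write $Z(t)=\langle g,t\rangle$, where $g$ is standard Gaussian and $T$ consists of pairwise nonparallel unit vectors. Put $\|f\|=\max_T|f|$.

Throughout, $C$ and $c$ are positive absolute constants, $z\ge z_0$ is large, and $p(z)\le1/3$. The median of $\|Z\|$ is at most $z$, so $\mathsf E\|Z\|\le2z$.

### A.1 Preliminaries

We use four classical inequalities for standard Gaussian vectors [10], [11].

- **Isoperimetry.** The function $r\mapsto\Phi^{-1}(1-p(r))-r$ is nondecreasing.
- **Ehrhard.** For a convex function $M$, the function $y\mapsto\Phi^{-1}(\mathsf{pr}(M\le y))$ is concave. Hence the distribution function of $M$ is concave wherever it is at least $1/2$.
- **Maurey–Pisier.** For locally Lipschitz $F$ and $q\ge1$, $\|F-\mathsf EF\|_{L^q}\le C\sqrt q\,\||\nabla F|\|_{L^q}$.
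- **Chevet.** For a standard Gaussian matrix $G$ and bounded symmetric sets $A,A'$, we have $\mathsf E\sup_{x\in A,x'\in A'}\langle x,Gx'\rangle\le C\{r(A)w(A')+r(A')w(A)\}$. Here $r(A)=\sup_A|x|$ and $w(A)=\mathsf E\sup_A\langle g,x\rangle$.

Since $0\le\Phi^{-1}(1-p(z))\le z$, isoperimetry gives
$$p(z+x)\le e^{-x^2/2}p(z)\quad(x\ge0),\qquad p\big(\sqrt{z^2+x}\big)\le p(z)-xe^{-z^2}\quad(0\le x\le1).\tag{5}$$

The first lemma is a crude bound of a familiar type; compare [12].

**Lemma 2.** *For symmetric $B$ and $w\ge z$, the $L^{w^2}$ norm of $\|Q_B\|$ is at most $C(\|B\|_Fw+\|B\|_{\rm op}w^2)$. With a larger $C$, this also bounds $\|Q_B\|$ outside an event of probability $e^{-w^2}$. In particular,*
$$\mathsf{pr}(\|Q_B\|\ge x)\le e^{-cx/\|B\|_F}\qquad\text{for }x\ge C\|B\|_Fz^2 .\tag{6}$$

*Proof.* Write $\mathbf Z(t)=Gt$ and $\sigma=\max_T|BGt|$. Chevet's inequality gives $\mathsf E\sigma\le C(\|B\|_F+z\|B\|_{\rm op})$.

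Let $G'$ be an independent copy of $G$. Jensen's inequality and the rotation to $(G\pm G')/\sqrt2$ give $\mathsf E\|Q_B\|\le2\,\mathsf E\max_T|\langle BGt,G't\rangle|$. Apply Chevet's inequality conditionally on $G$, with $A=\{\pm BGt:t\in T\}$. Since $\mathsf Ew(A)\le2z\|B\|_F$, we get $\mathsf E\|Q_B\|\le Cz(\mathsf E\sigma+\|B\|_F)$.

Finally, $\sigma$ is $\|B\|_{\rm op}$-Lipschitz, and the gradient of $\|Q_B\|$ has norm at most $2\sigma$. Two applications of the Maurey–Pisier inequality give the moment bound. Markov's inequality gives the rest. ∎

The next lemma uses the soft maximum, as in the Gaussian comparison arguments of [13]. For a vector field $\xi$, write $\operatorname{div}^*\xi=\langle g,\xi\rangle-\operatorname{div}\xi$. Note that $\operatorname{div}^*(f\xi)=f\operatorname{div}^*\xi-\xi\cdot\nabla f$.

**Lemma 3.** *Let $X_t$, $t\in T$, be polynomials in a standard Gaussian vector, with maximum $M$ attained at an almost surely unique $t^*$. Let $\xi_t$ be locally Lipschitz vector fields which, with their derivatives, grow at most polynomially. Suppose that*
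$$(\xi_t-\xi_s)\cdot\nabla(X_t-X_s)\le0\qquad\text{whenever }X_s,X_t\ge M-1 .$$
*Then $\mathsf E[(\operatorname{div}^*\xi_t)|_{t=t^*}]\le0$.*

*Proof.* Put $w_t=e^{qX_t}/\sum_se^{qX_s}$. Gaussian integration by parts for the field $\sum_t w_t\xi_t$ gives
$$\mathsf E\sum_tw_t\operatorname{div}^*\xi_t=\frac q2\,\mathsf E\sum_{s,t}w_sw_t\,(\xi_t-\xi_s)\cdot\nabla(X_t-X_s).$$
Every positive term on the right has $qw_sw_t\le qe^{-q}$. Let $q\to\infty$. ∎

**Lemma 4.** *Let $\varrho$ be deterministic with $\|\varrho\|\le z^2/4$, and let $f$ be the density of $M=\max_T(Z^2+\varrho)$. Then $f(y)\le Cf(y')$ for almost all $z^2/2\le y\le y'\le y+1$. Hence $f\le C$ on $[z^2/2,\infty)$. If $\varrho=0$, then $e^yf(y)$ is nondecreasing on $[2,\infty)$.*

*Proof.* Take a smooth, compactly supported $\psi\ge0$ and the fields $\xi_t=-\psi(M)Z(t)t$. The pairing in Lemma 3 equals $-2\psi(M)|Z(t)t-Z(s)s|^2$. With $u=Z(t^*)$, we obtain
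$$2\,\mathsf E[u^2\psi'(M)]\le\mathsf E[(u^2-1)\psi(M)]\le\mathsf E[u^2\psi(M)].$$
Thus $e^{y/2}f(y)\,\mathsf E[u^2\mid M=y]$ has a nondecreasing version. Now $u^2\in[M/2,2M]$ when $M\ge z^2/2$, and $u^2=M$ when $\varrho=0$. The claims follow. ∎

For $\varrho=0$, monotonicity of this kind appears in [13].

### A.2 Matrices close to rank one

Let $U=\langle g_0,\cdot\rangle$ and $V_j=\langle g_j,\cdot\rangle$, $j\ge1$, be finitely many independent copies of $Z$. For weights $\lambda_j>0$, put
$$R=\sum_j\lambda_j(V_j^2-1),\qquad\varepsilon^2=\sum_j\lambda_j^2 .$$

**Lemma 5.** *There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,*
$$\mathsf{pr}\Big(\max_T(U^2+R)>z^2+\varepsilon^2z^2/4\Big)\le p(z).$$

*Proof.* For $\theta\in[0,1]$, let $X_t=U(t)^2+\theta R(t)$. Let $M=M_\theta$ be its maximum, with maximizer $t^*$ and distribution function $S_\theta$. The variable $M$ is a convex function of the Gaussian vectors. By (6), for small $\varepsilon_0$,
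$$\mathsf{pr}(\|R\|\ge z^2/8)\le e^{-cz^2/\varepsilon}\le\varepsilon^8e^{-8z^2}.\tag{7}$$

Set $\ell=652\varepsilon\le1/2$, and let $\psi(x)=\ell^{-2}xe^{-x/\ell}1_{\{x>0\}}$, a gamma density with mean $2\ell$. Steps 1–3 prove that if $\theta>0$, $y\ge z^2-1$ and $S_\theta(y)\ge1/2$, then
$$\mathsf E[R(t^*)\psi(M-y)]\le\frac{\varepsilon^2z^2}8\,\mathsf E\psi(M-y)+\varepsilon^2e^{-z^2}.\tag{8}$$

*Step 1: three vector fields.* Fix $j$ and put $l=\theta\lambda_j$. Write $u=U(t)$, $v=V_j(t)$, $u'=U(s)$, $v'=V_j(s)$ and $\rho=\langle s,t\rangle$. The following fields act on the coordinates $(g_0,g_j)$. The second is a multiple of the generator of rotations.

| Field | $\operatorname{div}^*\xi_t$ | $\xi_t\cdot\nabla X_t$ | $(\xi_t-\xi_s)\cdot\nabla(X_t-X_s)$ |
|---|---|---|---|
| $\xi^1_t=(0,vt)$ | $v^2-1$ | $2lv^2$ | $2lJ_1$ |
| $\xi^2_t=uv\,(g_j,-g_0)$ | $u^2-v^2$ | $2(1-l)u^2v^2$ | $2(1-l)J_2$ |
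| $\xi^3_t=(u^3v^2t,0)$ | $(u^4-3u^2)v^2$ | $2u^4v^2$ | $2J_3$ |

Here
$$J_1=v^2+v'^2-2\rho vv',\qquad J_2=(uv-u'v')^2,$$
$$J_3=u^3v^2(u-\rho u')+u'^3v'^2(u'-\rho u).$$
We claim that
$$J_1\le\frac{132}MJ_2+\frac{32}{M^2}J_3\qquad\text{if }u^2,u'^2\in[M/2,2M].\tag{9}$$

Changing the sign of $s$ or $t$ leaves each $J_i$ unchanged, so assume $u,u'>0$. Put $P=uv$, $P'=u'v'$ and $\Sigma=P^2+P'^2$. Then
$$J_3=\tfrac12\Sigma(u-u')^2+\tfrac12(u+u')(P^2-P'^2)(u-u')+(1-\rho)uu'\Sigma .$$
Since $|P+P'|\le\sqrt{2\Sigma}$, the middle term is at least $-\frac14\Sigma(u-u')^2-4MJ_2$. Therefore
$$J_3+4MJ_2\ge\tfrac14\Sigma(u-u')^2+\tfrac12(1-\rho)M\Sigma .$$
Also, $v-v'=(P-P')/u+P'(u'-u)/(uu')$, so
$$J_1=(v-v')^2+2(1-\rho)vv'\le\frac{4J_2}M+\frac{8\Sigma(u-u')^2}{M^2}+\frac{2(1-\rho)\Sigma}M .$$
The last two displays give (9).

*Step 2: integration by parts.* Let $\chi$ equal $1$ when $\|R\|\le z^2/8$, equal $0$ when $\|R\|\ge z^2/4$, and be linear in $\|R\|$ in between.

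Put $\ell_j=326\,l\le\ell/2$. Let $\psi_j$ be the convolution of $\psi$ with the exponential density of mean $\ell_j$. Then
$$\psi_j+\ell_j\psi_j'=\psi,\qquad 0\le\psi_j\le2\psi,\qquad|\psi_j'(x)|\le2\ell^{-2}(1+x/\ell)e^{-x/\ell}1_{\{x>0\}} .\tag{10}$$
Below, these functions are evaluated at $M-y$.

Apply Lemma 3 to the fields $\psi_j\chi\,\xi_t$, where
$$\xi_t=\xi^1_t-\frac{132\,l}{(1-l)M}\,\xi^2_t-\frac{32\,l}{M^2}\,\xi^3_t .$$
If $\psi_j\chi>0$ and $X_s\ge M-1$, then $U(s)^2\in[M/2,2M]$. Thus (9) verifies the hypothesis of the lemma.

From now on $t=t^*$. When $M>y$ and $\|R\|\le z^2/4$, the table gives
$$\operatorname{div}^*\xi_t\ge v^2-1-Cl(1+v^2),\qquad\xi_t\cdot\nabla M=-lv^2\omega,$$
where $\omega=264u^2/M+64u^4/M^2-2$. Since $u^2=M-\theta R(t^*)$, we have $|\omega-326|\le C\|R\|/z^2$.

Define $I_j=\mathsf E[(v^2-1)\psi\chi]$ and $I_0=\mathsf E[\psi\chi]$. Add $\ell_j\mathsf E[(v^2-1)\psi_j'\chi]$ to both sides of the inequality from Lemma 3, and use the identity in (10). This yields
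$$\begin{aligned}I_j\le{}&C\lambda_j\mathsf E[(1+v^2)\psi_j\chi]-\ell_j\mathsf E[\psi_j'\chi]\\&+C\lambda_jz^{-2}\mathsf E\big[v^2\|R\|\,|\psi_j'|\chi\big]+\mathsf E\big[\psi_j|\xi_t\cdot\nabla\chi|\big].\end{aligned}\tag{11}$$

*Step 3: the four terms of (11).* The first term is at most $C\lambda_j(I_j+2I_0)$, by (10).

For the second, Ehrhard's inequality shows that the density of $M$ is nonincreasing on $(y,\infty)$. Since $\psi_j\ge0$ and $\psi_j(0)=0$, it follows that $\mathsf E\psi_j'\ge0$. The second term is therefore at most $\ell_j\mathsf E[|\psi_j'|(1-\chi)]\le C\lambda_je^{-2z^2}$, by (7).

For the remaining terms, define
$$\mathcal B=\{\|V_j\|>Kz\}\cup\{\|R\|>K\varepsilon z^2\}.$$
By Lemma 2, an absolute constant $K$ makes $\mathsf{pr}(\mathcal B)\le e^{-4z^2}$. Take $\varepsilon_0<1/(8K)$. Conditionally on all the $V_i$, Lemma 4 applies to $M$ whenever $\|R\|\le z^2/4$.

Since $\int|\psi_j'|\le C/\ell$, the contribution of $\mathcal B$ to the third term is at most
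$$C\lambda_j\ell^{-1}z^{-2}\,\mathsf E\big[\|V_j\|^2\|R\|;\mathcal B\big]\le C\lambda_jz^2e^{-2z^2},$$
by Hölder's inequality and Lemma 2.

Outside $\mathcal B$ we have $\|R\|/z^2\le C\ell$ and $v^2\le Cz^2$. For any $\eta\in(0,1)$, (10) gives
$$\ell|\psi_j'|\le4\psi/\eta+(2/\ell)1_{\{0<M-y<\eta\ell\}} .$$
By Lemma 4, the conditional density of $M$ on $(y,y+\eta\ell)$ is at most $C$ times its value on $[y+\ell,y+2\ell]$. Hence $\mathsf E[\chi;\,0<M-y<\eta\ell]\le C\eta\ell I_0$. The rest of the third term is thus at most
$$C\lambda_j\{(I_j+I_0)/\eta+\eta z^2I_0\}.$$

For the fourth term, $\nabla\chi$ vanishes unless $z^2/8\le\|R\|\le z^2/4$, which implies $\mathcal B$. If $s$ maximizes $|R|$, then $\nabla_{g_j}\|R\|=\pm2\lambda_jV_j(s)s$. Also $U(s)^2\le2M$ on this event when $M>y$. Hence $|\xi_t\cdot\nabla\chi|\le C\lambda_j\|V_j\|^2/z^2$. By Lemmas 2 and 4, the fourth term is at most $C\lambda_je^{-2z^2}$.

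Altogether, for an absolute $C_1\ge1$ that does not depend on $\eta$,
$$I_j\le C_1\lambda_j\big\{(I_j+2I_0)/\eta+\eta z^2I_0+z^2e^{-2z^2}\big\}.$$
Choose $\eta=1/(32C_1)$, then $\varepsilon_0\le\eta/(2C_1)$, and then $z_0^2\ge64C_1/\eta$. We obtain
$$I_j\le\lambda_j\big\{z^2I_0/8+2C_1z^2e^{-2z^2}\big\}.$$
This follows by absorbing $I_j$ into the left side if $I_j>0$, and is trivial otherwise.

Multiply by $\lambda_j$ and sum over $j$. The left side becomes $\mathsf E[R(t^*)\psi\chi]$. The omitted part is at most $\ell^{-1}\mathsf E[\|R\|(1-\chi)]\le\varepsilon^2e^{-2z^2}$, by (7) and Lemma 2. This proves (8).

*Step 4: interpolation.* Let $\zeta$ be an independent variable with density $\psi$, and set
$$y_\theta=z^2-2\ell+\ell^2+\varepsilon^2+\theta\varepsilon^2z^2/8,\qquad G(\theta)=\mathsf{pr}(M_\theta\le y_\theta+\zeta).$$
The function $G$ is absolutely continuous, with
$$G'(\theta)=\mathsf E\big[\{\varepsilon^2z^2/8-R(t^*)\}\psi(M_\theta-y_\theta)\big].$$
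By Lemma 4 and (7), $G(\theta)-S_\theta(y_\theta)\le C\ell+\varepsilon^8\le1/10$ for small $\varepsilon_0$. Wherever $G(\theta)\ge3/5$, inequality (8) therefore applies and gives $G'(\theta)\ge-\varepsilon^2e^{-z^2}$.

By Lemma 4, $S_0(y)$ is a convex function of $e^{-y}$ for $y\ge2$. Since $\mathsf Ee^{-\zeta}=(1+\ell)^{-2}$, Jensen's inequality and (5) give
$$G(0)\ge S_0\big(y_0+2\log(1+\ell)\big)\ge S_0(z^2+\varepsilon^2)\ge1-p(z)+\varepsilon^2e^{-z^2}.$$
By continuity, $G\ge1-p(z)\ge2/3$ throughout $[0,1]$.

Finally, $S_1$ is concave on $[y_1,\infty)$, so $S_1(y_1+2\ell)\ge G(1)\ge1-p(z)$. For large $z_0$, we have $y_1+2\ell\le z^2+\varepsilon^2z^2/4$. ∎

### A.3 Proof of (3)

Diagonalize $\Lambda$. Let $\nu$ be its largest eigenvalue, and put $\varepsilon^2=\nu^{-2}-1$. Then $Q_\Lambda=\nu(U^2-1+R)$ with $R$ as above. If $\varepsilon=0$, then (3) is an equality. If $0<\varepsilon\le\varepsilon_0$, Lemma 5 suffices, because
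$$1+(z^2-1)\sqrt{1+\varepsilon^2}\ge z^2+\varepsilon^2z^2/4 .$$

Otherwise $\nu\le1-c_0$ for an absolute $c_0>0$. Split the eigenvalues at a small absolute constant $c_1$. By Lemma 2, those below $c_1$ contribute at most $C(z+c_1z^2)\le c_0z^2/4$, outside an event of probability $e^{-4z^2}$.

At most $c_1^{-2}$ coordinates remain. A crossing forces their sum of squares to exceed $(1+c_0/2)z^2$ at some $t$. Their inner product with some member of a fixed net of at most $C$ unit vectors then exceeds $(1+c_0/8)z$. Each such inner product is a copy of $Z$. By (5), the crossing probability is at most
$$Ce^{-cz^2}p(z)+e^{-4z^2}\le p(z).\qquad∎$$

### A.4 Proof of (4)

Put $d=\|\Lambda-aa^\top\|_F\le2$. The case $d=0$ is an equality, so let $d>0$. Define
$$\kappa=z^{-2},\qquad A=(1-\kappa)\Lambda+\kappa aa^\top,\qquad X=Q_A+1,\qquad\Delta=Q_{aa^\top-\Lambda}.$$
Direct expansion gives
$$2Y_{a,\Lambda}-(1+z^4)=\kappa^2\Delta^2-(z^2-X)(z^2+X-2\kappa\Delta).$$
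The last factor is at least $z^2/2$ if $X\ge-z^2/4$ and $|\Delta|\le z^4/8$. A crossing therefore implies one of the events
$$E_0=\{\max X>z^2-d^2/4\},\qquad E_1=\{\min X<-z^2/4\},$$
$$E_2=\{\|\Delta\|>z^4/8\},\qquad E_3=\{d^2/4\le z^2-\max X<2\|\Delta\|^2/z^6\}.$$

We have $\|A\|_F^2=1-\kappa(1-\kappa)d^2$. With $z_1^2=z^2+d^2/8$,
$$\|A\|_F(z_1^2-1)\le z^2-1-(1-\kappa)^2d^2/2+d^2/8\le z^2-1-d^2/4 .$$
Apply (3) to $A/\|A\|_F$ at $z_1$, and then use (5). This gives
$$\mathsf{pr}(E_0)\le p(z)-d^2e^{-z^2}/8 .$$

It remains to show that $\mathsf{pr}(E_1\cup E_2\cup E_3)\le Cd^2e^{-2z^2}$. By (6), $\mathsf{pr}(E_2)\le e^{-cz^4/d}$, which is small enough. Note also that $E_3$ implies $\|\Delta\|>dz^3/3$.

*Case $d\ge1/z$.* By (6), $\mathsf{pr}(E_3)\le e^{-cz^3}$. The eigenvalues of $A$ above $1/z$ sum to at most $z$, so they contribute at least $-z$ to $Q_A$. By Lemma 2, the others contribute at least $-Cz$ outside an event of probability $e^{-4z^2}$. Thus $\mathsf{pr}(E_1)\le e^{-4z^2}$, and both bounds suffice.

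*Case $d<1/z$.* Since $\|A-aa^\top\|_F\le d$, the top eigenvalue $\nu$ of $A$ lies in $[1-d,1]$, and the others have Euclidean norm at most $d$. In the eigenbasis of $A$,
$$X=\nu(U^2+R)+1-\nu,$$
where the weights of $R$ have norm at most $2d$. By (6), we may discard the event $\|R\|>z^2/4$, at a cost of $e^{-cz^2/d}\le d^2e^{-2z^2}$. Then $E_1$ cannot occur, and $E_3$ implies $\|U\|\le2z$.

In the same basis,
$$\Delta/d=\gamma_0(U^2-1)+2U\langle\gamma,V\rangle+Q_B,$$
where $|\gamma_0|,|\gamma|,\|B\|_F\le1$ and $Q_B$ involves only $V=(V_j)$. Hence on $E_3$ we have $\|\Delta\|\le dW$, where
$$W=6z^2+2\|\langle\gamma,V\rangle\|^2+\|Q_B\|$$
depends only on $V$.

On $E_3\setminus E_2$ we have $W>z^3/3$. Moreover, $\max(U^2+R)$ lies in a subinterval of $[z^2/2,\infty)$ that is determined by $V$ and has length at most $4d^2W^2/z^6$. Applying Lemma 4 conditionally on $V$, and then Lemma 2, bounds the probability by
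$$Cd^2z^{-6}\,\mathsf E[W^2;\,W>z^3/3]\le Cd^2e^{-cz^3}.$$
This proves (4). ∎

## Appendix B. Proof of Theorem 2

The passage from permutations to Gaussian processes uses standard tools: the replacement method for multilinear forms [14] and decoupling [15]. Write $|H|=(H^2)^{1/2}$.

**Lemma 6.** *Assume Condition 1 and let $\gamma>0$. For every sufficiently fine finite net $T\subset\mathcal J$, the Lévy distance between the laws of $\mathrm{GKCP}^*$ and $\max_TY_{a,H}$ is at most $\gamma$ for large $n$. If Condition 2 also holds, the same is true with $|H|$ in place of $H$.*

*Proof.* Generate the permutation by sorting independent uniform times $\pi_i$. Put $e_i(J)=1_{\{\pi_i\in J\}}-|J|$. Because of the zero sums, the two sums in Lemma 1 for $I=\{i:\pi_i\in J\}$ are exactly
$$\sum_ia_ie_i(J)\qquad\text{and}\qquad\sum_{i\ne j}H_{ij}e_i(J)e_j(J).\tag{12}$$
The order statistics satisfy $\max_t|\pi_{(t)}-t/n|\to0$ in probability. Hence the family of scanned intervals converges to $\mathcal J$, and the normalizing factors converge uniformly. Let $\iota_n$ be the maximum in Condition 1.

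*Reduction to a net.* It suffices to prove that the processes (12) are asymptotically equicontinuous. The second equals $\Gamma(v,v)-2\Gamma(u,v)+\Gamma(u,u)$, where
$$\Gamma(u,v)=\sum_{i\neq j}H_{ij}e_i((0,u])\,e_j((0,v]).$$
For a cell $(u_0,u_0+\delta]$ with $\delta\le1/2$, we claim that
$$\mathsf E\sup_{u_0\le u\le u_0+\delta}\ \sup_v|\Gamma(u,v)-\Gamma(u_0,v)|^4\le C(\delta^2+\delta\iota_n).\tag{13}$$

The decoupling inequality of [15] states that
$$\mathsf E\Big\|\sum_{i\ne j}f_{ij}(\pi_i,\pi_j)\Big\|^4\le C\,\mathsf E\Big\|\sum_{i\ne j}f_{ij}(\pi_i,\pi_j')\Big\|^4$$
for Banach-valued $f_{ij}$ and an independent copy $\pi'$. We may thus replace the second factor in $\Gamma$ by an independent copy $e_j'$.

The process $e_i((u_0,u])/(1-u+u_0)$ is a martingale in $u$. The analogous statement holds in $v$ on $[0,1/2]$, and in reversed time on $[1/2,1]$. Two applications of Doob's inequality reduce (13) to the fourth moment of
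$$\sum_ie_i((u_0,u_0+\delta])\,b_i,\qquad b_i=\sum_jH_{ij}e_j'((0,1/2]).$$
This moment is at most $3\delta^2\mathsf E(\sum_i b_i^2)^2+\delta\sum_i\mathsf Eb_i^4$. Since $\mathsf Eb_i^4\le3(\sum_jH_{ij}^2)^2$, (13) follows.

Summing (13) over the $1/\delta$ cells gives $C(\delta+\iota_n)$. As $\Gamma$ is symmetric, this proves equicontinuity. The same argument with $b_i=a_i$ handles the linear process.

*Gaussian replacement.* Replace the vectors $(e_i(J))_{J\in T}$ one at a time by Gaussian vectors with the same covariance. The sums (12) are affine in each vector. For a test function with bounded third derivatives, Taylor's formula bounds the total error by a constant multiple of
$$\sum_i\Big\{|a_i|^3+\Big(\sum_jH_{ij}^2\Big)^{3/2}\Big\}\le2\sqrt{\iota_n}.$$
Both sequences are tight, so they have the same subsequential limits. Since $\operatorname{tr}H=0$, the resulting statistic is $Y_{a,H}$.

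*Removing negative eigenvalues.* By Wick's formula, the joint moments of $\langle a,\mathbf Z\rangle$ and $Q_\Lambda$ on $T$ are polynomials in
$$\operatorname{tr}\Lambda^q\quad(q\ge2)\qquad\text{and}\qquad a^\top\Lambda^qa\quad(q\ge0).\tag{14}$$
Under Condition 2, each of these changes by $o(1)$ when $H$ is replaced by $|H|$. The variables are uniformly subexponential, so their limits are determined by their moments. ∎

To prove Theorem 2, note that $p$ is continuous on $(0,\infty)$. This follows from Ehrhard's inequality, since $p<1$ there. Put $d_n=\|H-aa^\top\|_F$. Under Condition 2, $\||H|-aa^\top\|_F^2=d_n^2+o(1)$.

Apply (4) to $|H|$ on each net, at a value $z'$ slightly below $z$. Use Lemma 6 and let $z'\uparrow z$. Along any subsequence, this gives
$$\limsup\mathsf{pr}\Big(\mathrm{GKCP}^*>\frac{1+z^4}2\Big)\le p(z)-\frac{e^{-z^2}}{16}\liminf d_n^2 .$$
This proves the bound and the necessity of $d_n\to0$.

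Conversely, if $d_n\to0$, then $Q_H-Q_{aa^\top}\to0$ in $L^2$ at every point of a net. Lemma 6 then shows that $\mathrm{GKCP}^*$ converges in law to $(1+\sup_{\mathcal J}Z^4)/2$. ∎

## Appendix C. Proof of Theorem 3

By Lemma 6, it suffices to bound the supremum of $Y=Y_{a,H}$. In the time $s=\log\{v/(1-v)\}$, the coordinates of $\mathbf Z((0,v])$ are stationary Ornstein–Uhlenbeck processes on an interval of length $L$.

The process $\langle a,\mathbf Z\rangle$ has drift $-\frac12\langle a,\mathbf Z\rangle$, and $Q_H$ has drift $-Q_H$. Since $Y^k$ is a convex function of this pair, Itô's formula shows that $Y^k+2k\int Y^k\,ds$ is a nonnegative submartingale. Doob's inequality gives
$$\mathsf{pr}(\sup Y>b)\le(1+2kL)\,\mathsf EY^k/b^k .$$

By Wick's formula, $\mathsf EY^k$ is a polynomial with nonnegative coefficients in the quantities (14). These have absolute value at most one, and all equal one when $\Lambda=aa^\top$. Hence $\mathsf EY^k\le2^{-k}\mathsf E(1+\zeta^4)^k$. ∎

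## Appendix D. Proof of Theorem 4

*Part 1.* Let $\varphi$ be the characteristic function of $y_1^0$, and let $\Pi$ be the spectral measure of the kernel. The squared population MMD is
$$m_n^2=\int|\varphi(x)|^2\,|1-e^{i\langle x,\delta_n\rangle}|^2\,d\Pi(x),$$
which is of exact order $|\delta_n|^2$. By the Hoeffding decomposition, the unbiased estimate at the split $\tau$ is
$$m_n^2+O_P(m_nn^{-1/2}+n^{-1})=m_n^2\{1+o_P(1)\}.$$
This estimate equals $h_I$ times a positive factor of order $n^{-2}$, and $\|h\|_F=O(n)$. Thus $h_I/\|h\|_F\to\infty$ in probability, and Lemma 1 gives the claim.

*Part 2.* Write $k(x,x')=K(x'-x)$. The shift affects only pairs $i\le\tau<j$, for which
$$k_{ij}-k_{ij}^0=\langle\delta_n,\nabla K(y_j^0-y_i^0)\rangle+O(|\delta_n|^2).$$
The linear term has mean zero, because $\nabla K$ is odd and $y_j^0-y_i^0$ is symmetric.

Given $y_1^0,\dots,y_\tau^0$, the sums $\sum_{i\le\tau}\nabla K(y_j^0-y_i^0)$, $j>\tau$, are i.i.d., are bounded by $O(n)$, and have mean $O_P(\sqrt n)$. By Kolmogorov's inequality, their partial sums are uniformly $O_P(n^{3/2})$. The same holds with the two groups exchanged. The centered versions of $D(t)$ and $W_r(t)$ therefore change by
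$$O_P(n^{3/2}|\delta_n|+n^2|\delta_n|^2)=o_P(n^{3/2}),$$
uniformly in $t$.

By (1), each centered statistic has the form $c_1(t)\mu_I+c_2(t)h_I$, with $|c_1(t)|$ of exact order $n$ and $c_2(t)=O(1)$. This is where $r\ne1$ is used. Its permutation variance is
$$c_1(t)^2\,\frac{t(n-t)}{n(n-1)}\,|\mu|^2+O(n^2).$$
For both data sets, $|\mu|^2/n$ converges in probability to the variance of $\mathsf E\{k(y_1^0,y_2^0)\mid y_1^0\}$, which is positive. The two standard deviations are thus of order $n^{3/2}$, and their ratio tends to one uniformly.

Finally, the unshifted standardized processes are uniformly $O_P(1)$, by exchangeability and by (13) and its linear analogue. The claim follows. ∎

## References

[1] H. Song and H. Chen, "Practical and powerful kernel-based change-point detection," *IEEE Trans. Signal Process.*, vol. 72, pp. 5174–5186, 2024; arXiv:2206.01853.

[2] M. Sun and H. Chen, "KAP-CPD: Kernel aggregation for change-point detection in dynamic networks," arXiv:2605.14463, 2026.

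[3] S. Chakraborty *et al.*, "High-dimensional change-point detection using generalized homogeneity metrics," arXiv:2105.08976.

[4] P. Dubey and M. Zheng, "Change point inference for non-Euclidean data sequences using distance profiles," arXiv:2311.16025.

[5] H. Song, "Nonparametric change-point detection for modern data: Representations and statistical guarantees," arXiv:2611.32158, 2026.

[6] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probab. Theory Related Fields*, vol. 126, 2003.

[7] C. Shen, S. Panda, and J. T. Vogelstein, "The chi-square test of distance correlation," *J. Comput. Graph. Statist.*, vol. 31, 2022.

[8] E. Hallman, "Extremal bounds for Gaussian trace estimation," arXiv:2411.15454, 2024.

[9] V. I. Piterbarg, "High excursions for nonstationary generalized chi-square processes," *Stochastic Process. Appl.*, vol. 53, 1994.

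[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[11] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

[12] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[13] V. Chernozhukov, D. Chetverikov, and K. Kato, "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probab. Theory Related Fields*, vol. 162, 2015.

[14] V. I. Rotar', "Limit theorems for polylinear forms," *J. Multivariate Anal.*, vol. 9, 1979.

[15] V. H. de la Peña, "Decoupling and Khintchine's inequalities for U-statistics," *Ann. Probab.*, vol. 20, 1992.
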